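# Multistep W-methods in stiff optimal control: sharp order barriers and methods of every order with one fixed matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** W-methods replace the Jacobian by a matrix $T$ of the user's choice. We determine which order survives in the stiff limit when $T$ is fixed and may overestimate the Jacobian by an arbitrary factor. On a scalar limit problem, stable one-step W-methods have order at most one. Suppose a multistep W-method with $s$ function evaluations per step and local boundary steps is stable for all large factors. If it has order $p\ge2$ for the state and $p^*$ for the discrete gradient, then $p+p^*\le2s$ for real spectra and $p+p^*\le s$ for sectorial spectra. We construct methods that attain these bounds for every $s$. Apart from one implicit step at each end, they need $s$ solves per step with a single matrix. For nonlinear problems of parabolic type with solutions that are smooth in time, we prove these orders with constants independent of stiffness and dimension. For unconstrained controls on a coarser mesh, and under the usual coercivity condition, the methods with $p=p^*$ yield local minimizers with error $O(h^p)$.

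**Mathematics Subject Classification** 49M25 · 65L04 · 65L06 · 65L20

## 1 Introduction

We consider the optimal control problem

$$\text{minimize }\ C(x(1))+\int_0^1\ell(t,x,u)\,dt \tag{1.1}$$
$$\text{subject to }\ Ex'=f(t,x,u),\qquad x(0)=x_0, \tag{1.2}$$

with $x(t)\in\mathbb R^d$, $u(t)\in\mathbb R^m$ and a symmetric positive definite matrix $E$. Stiffness comes from small eigenvalues of $E$, as in singularly perturbed systems and in finite element discretizations of parabolic equations. With the Hamiltonian $\mathcal H=\ell+\psi\cdot f$, the costate solves

$$E\psi'=-\nabla_x\mathcal H(t,x,u,\psi),\qquad E\psi(1)=\nabla C(x(1)). \tag{1.3}$$

The gradient of the reduced objective is $\nabla_u\mathcal H$, and it vanishes at a minimizer.

Hager [8] proved convergence of Runge–Kutta discretizations of nonstiff problems under a coercivity condition. Lang and Verwer [12] proposed W-methods [16] for stiff problems. These require only linear solves with $E-\gamma hT$, and their classical order does not depend on $T$. The order conditions in [12] reach order three and treat $T$ as independent of the unknowns, while stability is examined for $T$ equal to the Jacobian.

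For nonlinear problems these two requirements conflict. If $T$ follows the Jacobian, an adjoint that ignores the derivatives of $T$ does not give the gradient of the discrete objective. If $T$ is fixed, the gradient is exact and one factorization serves the whole optimization, but the stiff part of the Jacobian is matched only up to a factor. This paper asks what can be achieved in the second case.

Lubich and Ostermann [13] showed that W-methods suffer severe order reduction on parabolic problems. Two-step W-methods [14] have higher stage order. The Peer methods of Lang and Schmitt [10] provide high stage order in optimal control, and stiff estimates for semilinear problems are given in [11]. These Peer methods solve nonlinear equations in every step.

With a fixed matrix, three approaches are known for initial value problems. The $k$-step implicit–explicit BDF method is stable if the relative error of $T$ is below $1/(2^k-1)$ [1]. Rosales, Seibold, Shirokoff and Zhou [15] admit larger errors, up to order five, by adapting the coefficients to the splitting. Incomplete iteration [3,7] adapts the number of iterations instead.

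Here the coefficients and the work per step are independent of the quality of $T$. We require essentially that the Jacobian be dissipative and that $T$ dominate it. The results are as follows.

* **Barriers** (Theorem 6.1). In the stiff limit, stable one-step methods have order at most one. Methods with $s$ evaluations per step and local boundary steps that are stable for all large overestimation factors satisfy $p+p^*\le2s$ for real spectra and $p+p^*\le s$ for sectorial spectra. Here $p\ge2$ and $p^*\ge0$ are the orders of state and gradient. This is a counterpart of the Daniel–Moore barrier [17], with robustness in $T$ in place of A-stability.
* **Sharpness** (Theorem 6.2). An explicit family of methods attains both bounds for every $s$.
* **Convergence** (Theorems 5.1 and 5.2). For smooth solutions of nonlinear problems, these methods keep their orders in $L^2$, uniformly in $E$ and in the dimensions. If $p=p^*$, the problem is coercive and the unconstrained controls live on a coarser mesh, discrete local minimizers converge with order $p$.

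The construction combines an extrapolation across different iterates with a feedback of residuals. The first produces the characteristic polynomial of multiple exponential smoothing [4]. The second is the noise shaping idea of sigma–delta modulation [6]. Gaining order by repeating a low-order scheme is familiar from deferred correction [5]. Special first and last steps are used as in [10], with end-corrected quadrature in the spirit of [2].

## 2 Discrete optimal control problem

### 2.1 Assumptions

Let $T$ be a fixed symmetric negative definite matrix. We use $(-T)^{1/2}x$ as the new state and multiply (1.2) by $(-T)^{-1/2}$. The methods below are invariant under this change, so we assume

$$T=-I.$$

For a parabolic equation, the Euclidean norm $|v|$ then represents the energy norm, and $|v|_E=(Ev\cdot v)^{1/2}$ represents the spatial $L^2$ norm.

Let $(x^*,u^*,\psi^*)$ solve (1.2)–(1.3), and let $J(t)$ and $G(t)$ denote $\nabla_xf$ and $\nabla_uf$ along this solution. We fix $\kappa>1$ and $q\in\{1,2\}$. With $p$ denoting the order, we assume:

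**(A)** $|E|\le\kappa$, and $x^*,u^*,\psi^*$ have $C^{p+1}$ norms at most $\kappa$. Within distance $1/\kappa$ of the solution, $f$, $\ell$ and $C$ are of class $C^3$. There, the derivatives of $f$ and $\ell$ of orders one to three are bounded by $\kappa$, and the second and third derivatives of $C$ are bounded by $\kappa$ with respect to $|\cdot|_E$.

**(B$_q$)** $J=J_0+J_1$, where $J_0$ has Lipschitz constant $\kappa$, $|J_1v|^2\le\kappa|v|_E^2$, and

$$|I+J_0|\le1-\kappa^{-1}\quad(q=1),\qquad\qquad J_0=J_0^T,\quad -I\le J_0\le-\kappa^{-1}I\quad(q=2).$$

No lower bound on $E$ and no commutativity is assumed. The matrix $J_1$ collects lower order and nonstiff terms.

Condition (B$_1$) can be met by scaling $T$ whenever $J_0$ is bounded and strictly dissipative. Indeed, $|J_0|\le c_1$ and $J_0v\cdot v\le-c_0|v|^2$ imply $|I+J_0/\sigma|^2\le1-c_0/\sigma$ for $\sigma\ge c_1^2/c_0$.

We write $\lesssim$ for inequalities whose constants depend only on $\kappa$ and the method. In Sections 3–5, "small $h$" and $O(\cdot)$ are understood with the same uniformity.

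### 2.2 Interior steps

Choose integers $a\ge1$ and $0\le b\le a$, and set

$$s=a+b,\qquad p=qa,\qquad p^*=qb.$$

Let $h=1/N$, $t_n=nh$, $(\zeta v)_n=v_{n-1}$ and $\nabla=1-\zeta$. Define the difference operators

$$D_k=\sum_{j=1}^k\frac{\nabla^j}{j},\qquad D=D_{2p+1}=\sum_jd_j\zeta^j,\qquad P=1-\nabla^q,\qquad \Lambda=D+\frac{D_q-D}{\nabla^q}.$$

The polynomials $D$ and $\Lambda$ are divisible by $\nabla$, the polynomial $P$ is divisible by $\zeta$, and

$$\nabla^q\Lambda+PD=D_q. \tag{2.1}$$

The BDF operator $D$ need not be zero-stable, since it is never inverted. Put

$$L=h^{-1}E\Lambda-T,\qquad F(v)_n=f(t_n,v_n,u_n)-h^{-1}E(Dv)_n.$$

The interior steps have indices $K\le n\le M:=N-K$, where $K\ge3p+1$ is fixed below. The first group of stages is

$$x^0=-\sum_{k=1}^a\binom ak(-P)^kx^k, \tag{2.2}$$
$$L(x^{k+1}-x^k)=F(x^k),\qquad 0\le k<a. \tag{2.3}$$

If $b\ge1$, we set $y^0=x^0$ and continue with

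$$L(y^{j+1}-y^j)=F(y^j)-\sum_{i=0}^j\binom bi(-P)^{b-i}z,\qquad 0\le j<b, \tag{2.4}$$
$$\nabla^{p^*}z=F(y^b). \tag{2.5}$$

The approximation of the state is $y=y^b$. If $b=0$, we take $y=x^a$ and $z=0$.

The sums in (2.2) and (2.4) involve earlier steps only. A step therefore consists of $s$ evaluations of $f$ and $s$ linear solves. The matrix is $E-hT$ for $q=1$ and $\frac32E-hT$ for $q=2$.

*Remark 2.1* Equation (2.3) is a preconditioned iteration for $F=0$. The usual starting guess extrapolates the last iterates of earlier steps. Formula (2.2) distributes the same extrapolation weights over different iterates. For $q=1$, it takes the $k$th iterate from $k$ steps ago. This choice gives stability. Equation (2.5) makes the final residual a difference of order $p^*$, which gives an accurate gradient.

### 2.3 Boundary steps

For polynomials $\varphi$, define the Euler–Maclaurin functional

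$$e_n(\varphi)=\Big(\frac{h\partial_t}{e^{h\partial_t}-1}\,\varphi\Big)(t_n).$$

Let $Q^-$ and $Q^+$ be the quadrature rules on the $2p+1$ Gauss points of $[0,Kh]$ and $[1-Kh,1]$ whose weights are determined by

$$Q^-(\varphi')=e_K(\varphi)-\varphi(0),\qquad Q^+(\varphi')=\varphi(1)-e_{M+1}(\varphi),\qquad\deg\varphi\le2p+1. \tag{2.6}$$

We set

$$Q(v)=Q^-(v)+h\sum_{n=K}^Mv_n+Q^+(v),\qquad \beta_n(\varphi,v)=\sum_{j<n\le i}d_{i-j}\,\varphi_i\,v_j.$$

Functions are identified with their values at the nodes, and products of vectors are inner products.

The boundary steps determine polynomials $Y^-$ and $Y^+$ of degree at most $p$. For all polynomials $\varphi$ of degree at most $p$ we require

$$Q^-\big(\varphi\,[E(Y^-)'-f(t,Y^-,u)]\big)+\varphi(0)E(Y^-(0)-x_0)=0, \tag{2.7}$$
$$\varphi(1)EY^+(1)-Q^+\big(\varphi'EY^++\varphi f(t,Y^+,u)\big)+\beta_{M+1}(\varphi,Ey)+h\sum_{n>M}\varphi_n(\nabla^{p^*}z)_n=0. \tag{2.8}$$

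Here $z_n=0$ outside $K\le n\le M$. The starting values are $x^k_n=y^j_n=Y^-(t_n)$ for $n<K$ and $k,j\ge1$. The starting values of $x^0=y^0$ are given by (2.2). At the nodes of $Q^\pm$ we put $y=Y^\pm$.

It remains to fix $K$. Scale the two boundary intervals to $[0,1]$. As $K\to\infty$, the weights of $Q^\pm/(Kh)$ tend to the Gauss weights. Let $\mathcal D^\pm$ represent the bilinear forms in $(\varphi,EY^\pm)$ in (2.7)–(2.8) with respect to the products $Q^\pm(\varphi Y)/(Kh)$. These matrices do not depend on $h$. They both tend to the discontinuous Galerkin matrix $\mathcal D$, defined by

$$\int_0^1\varphi\,\mathcal DY=\int_0^1\varphi Y'+\varphi(0)Y(0).$$

If $\mathcal DY=\lambda Y$, then $2\operatorname{Re}\lambda\int|Y|^2=|Y(0)|^2+|Y(1)|^2$. For $\operatorname{Re}\lambda\le0$ this gives $Y(0)=0$, hence $Y'=\lambda Y$ and $Y=0$. We can therefore fix $K=K(p)$ such that **all weights of $Q$ are positive and the spectra of $\mathcal D^\pm$ lie in the open right half-plane**.

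The discrete objective is

$$\Phi_h(u)=C(Y^+(1))+Q(\ell(t,y,u)), \tag{2.9}$$

where $u$ has one value at each node of $Q$. Since $T$ is constant, the transposed linearized recursion gives the exact gradient of $\Phi_h$. It needs $s$ solves per interior step, again with the same matrix.

## 3 Consistency

For nodal functions let $\|v\|_h^2=Q(|v|^2)$. For sequences let

$$\|v\|^2=h\sum_{n=K}^M|v_n|^2,\qquad [v]=\|v\|+h^{-1}\|E\nabla v\|.$$

We collect the unknowns in $X=(Y^-,x^1,\dots,x^a,y^1,\dots,y^b,z,Y^+)$ and put

$$|||X|||=\sum_{k=1}^a[x^k]+\sum_{j=1}^b[y^j]+\|z\|+h^{1/2}\big(|Y^-|+|Y^+|\big)+h^{-1/2}\big(|EY^-|+|E(Y^+-y_M)|\big).$$

Polynomials carry the maximum norm on their boundary interval. Every stage value is $\lesssim h^{-1/2}|||X|||$. Moreover,

$$|Y^+(1)|_E\lesssim|||X|||, \tag{3.1}$$

because $|y_n|_E^2-|y_{n-1}|_E^2\le2E\nabla y_n\cdot y_n$ and $|v|_E^2\le|v||Ev|$.

We eliminate $x^0$ by (2.2), divide (2.7)–(2.8) by $h$, and let $\varphi$ run through a fixed basis on the scaled intervals. The scheme then reads $\mathcal F(X,u)=0$. Residuals are measured by $h^{1/2}$ times their Euclidean norm, again denoted by $\|\cdot\|$.

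**Lemma 3.1** *Let $(D^T\varphi)_n=\sum_jd_j\varphi_{n+j}$. All sequences satisfy*

$$\varphi_n(Dv)_n-(D^T\varphi)_nv_n=\beta_n(\varphi,v)-\beta_{n+1}(\varphi,v). \tag{3.2}$$

*For polynomials $\varphi,v$ of degree at most $p$,*

$$\beta_n(\varphi,v)=-e_n(\varphi v). \tag{3.3}$$

*Proof* Identity (3.2) follows from the definition of $\beta_n$. Apply it to $\varphi=e^{\alpha t/h}$ and $v=e^{\eta t/h}$, for which $\beta_{n+1}=e^{\alpha+\eta}\beta_n$. With $\hat d(\eta)=\sum_jd_je^{-j\eta}=\eta+O(\eta^{2p+2})$ we obtain

$$\beta_n(\varphi,v)=-\frac{\hat d(\eta)-\hat d(-\alpha)}{\alpha+\eta}\cdot\frac{\alpha+\eta}{e^{\alpha+\eta}-1}\,e^{(\alpha+\eta)n}.$$

The first quotient equals one up to terms of total degree at least $2p+1$. Comparing the coefficients of $\alpha^i\eta^j$ for $i,j\le p$ gives (3.3). □

For a function $x$ and $1\le k\le p$, we define a comparison vector $X[x]$. Its stages with positive superscript equal $x(t_n)$ for $K\le n\le M$, and $z=0$. Its polynomials $Y^\pm$ are the $L^2$ projections of $x$ onto degree $k$ on $[0,2Kh]$ and $[1-2Kh,1]$.

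**Lemma 3.2** *Let $x\in H^{k+1}$ solve (1.2) for a continuous control $u$. Let $f$ be Lipschitz in the state, with constant $\lesssim1$, on a set containing the values involved. Then $X[x]$ satisfies*

$$\|\mathcal F(X[x],u)\|+\|y-x\|_h+|Y^+(1)-x(1)|_E\lesssim h^k\big(\|x^{(k)}\|_{L^2}+\|Ex^{(k+1)}\|_{L^2}\big).$$

*Proof* Replace each value of $f$ by $Ex'$ at the same node. The error is bounded by a multiple of the distance between the stage value and $x$.

Suppose first that $x$ is a polynomial of degree at most $k$. Then $Y^\pm=x$ and $x^0=x-\nabla^px$. The sequence $\nabla^px$ is constant, and it vanishes if $\deg x<k$. Since $\Lambda$ and $D$ annihilate constants and $Dx=hx'$, the terms containing $E$ cancel in (2.3)–(2.5). They also cancel in (2.7), and they cancel in (2.8) by (2.6) and (3.3).

For general $x$, each residual is therefore bounded by two kinds of local linear functionals with scalar coefficients. Those of the first kind act on $x$ and vanish for degree below $k$. Those of the second kind act on $h^{-1}Ex$ and vanish for degree at most $k$. The Bramble–Hilbert lemma and summation over the steps bound the residual and $\|y-x\|_h$. For the last term, use the same two local bounds together with $|v|_E^2\le|v||Ev|$. □

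The next identity takes the place of the transformed adjoint system in [8,12].

**Lemma 3.3** *Let $b\ge1$ and $\|\psi\|_{C^{p+1}}\le\kappa$. Let $\varphi^-$ and $\varphi^+$ be the Taylor polynomials of $\psi$ of degree $p$ at $0$ and $1$. Put $\tilde\psi=\varphi^\pm$ at the nodes of $Q^\pm$ and $\tilde\psi=\psi$ at the interior nodes. There is a linear functional $\varrho$ with $|\varrho(X)|\lesssim h^{p^*}|||X|||$ such that $\mathcal F(X,u)=0$ implies*

$$Q\big(\tilde\psi\cdot f(t,y,u)+E\psi'\cdot y\big)+\psi(0)\cdot Ex_0-\psi(1)\cdot EY^+(1)=\varrho(X). \tag{3.4}$$

*Proof* Test (2.7) with $\varphi^-$ and use (2.6) and (3.3). This gives

$$Q^-\big(\varphi^-f+(\varphi^-)'Ey\big)+\beta_K(\varphi^-,Ey)+\psi(0)\cdot Ex_0=0.$$

Test (2.5) with $h\psi_n$ and use (3.2) to obtain

$$\sum_{n=K}^M\big(h\psi_nf_n-(D^T\psi)_nEy_n\big)-\beta_K(\psi,Ey)+\beta_{M+1}(\psi,Ey)=h\sum_{n=K}^M\psi_n(\nabla^{p^*}z)_n.$$

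Add these two equations and subtract (2.8) tested with $\varphi^+$.

We have $D^T\psi=-h\psi'+O(h^{p+1})$. Near the ends, $\varphi^\pm-\psi=O(h^{p+1})$ and $(\varphi^\pm-\psi)'=O(h^p)$. Hence (3.4) holds with

$$\varrho(X)=h\sum_n\psi_n(\nabla^{p^*}z)_n+O(h^p)|||X|||, \tag{3.5}$$

where the remainder is linear in $X$. The sum extends over the whole support of $\nabla^{p^*}z$. Summation by parts therefore produces no boundary terms and bounds it by $O(h^{p^*})\|z\|$. □

## 4 Stability

Let $\mathcal F_0$ be the linear operator obtained by applying the scheme to $Ex'=J(t)x$, $x(0)=0$. We reduce its stability to that of the implicit–explicit BDF method of order $q$.

Extend $J_0$ and $J_1$ by constants outside $[0,1]$, and set

$$W=h^{-1}E(\Lambda-D)+I+J_0.$$

The linearization of $F$ is $W+J_1-L$. By (2.1),

$$B:=L-WP=h^{-1}ED_q+I-(I+J_0)P.$$

In this section, sequences vanish for all sufficiently negative $n$. The sums defining $\|\cdot\|$, $[\cdot]$ and the inner product $\langle\cdot,\cdot\rangle$ run over $n\le\nu$, where $\nu$ is arbitrary. Note that $\|Lv\|+\|Wv\|\lesssim[v]$.

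**Lemma 4.1** *Under* (B$_q$) *and for small $h$, we have $[v]\lesssim\|Bv\|$, uniformly in $\nu$.*

*Proof* The BDF methods of orders one and two are G-stable [9, Sect. V.6], so $\langle ED_qv,v\rangle\ge0$. For $q=1$ this gives $\langle Bv,v\rangle\ge\kappa^{-1}\|v\|^2$.

For $q=2$, put $A=-J_0$. Then

$$B=h^{-1}E(\nabla+\tfrac12\nabla^2)+(I-A)\nabla^2+A.$$

For symmetric matrices $S_n\ge0$ with $|S_{n+1}-S_n|\le\kappa h$, telescoping gives

$$2\langle S\nabla w,w\rangle\ge\langle S\nabla w,\nabla w\rangle-\kappa h\|w\|^2.$$

The last term is absent if $S$ is constant. Apply this to $(S,w)=(E,\nabla v)$, $(I-A,\nabla v)$ and $(A,v)$. We find

$$\langle Bv,\nabla v\rangle\ge(2\kappa)^{-1}\|\nabla v\|^2-O(h)\|v\|^2,$$

so $\|\nabla v\|\lesssim\|Bv\|+h^{1/2}\|v\|$. Testing with $v$ gives $\kappa^{-1}\|v\|\le\|Bv\|+2\|\nabla v\|$.

Thus $\|v\|\lesssim\|Bv\|$ in both cases. The definition of $B$ now bounds $h^{-1}\|ED_qv\|$. Finally, $D_1=\nabla$ and $D_2=\frac12(3-\zeta)\nabla$, and $3-\zeta$ has a bounded causal inverse. □

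**Theorem 4.2** *Under* (A) *and* (B$_q$) *and for small $h$, the operator $\mathcal F_0$ is invertible and $|||X|||\lesssim\|\mathcal F_0X\|$.*

*Proof* The system is square, so it suffices to prove the estimate.

*Step 1: boundary steps.* With $J$ replaced by $J_0(0)$, the first step has the form

$$(Kh)^{-1}(\mathcal D^-\otimes E)Y-(I\otimes J_0(0))Y=r.$$

By Lyapunov's theorem there is a symmetric positive definite matrix $\Sigma$ such that $\Sigma\mathcal D^-$ has positive definite symmetric part. Since $J_0v\cdot v\le-\kappa^{-1}|v|^2$, testing with $(\Sigma\otimes I)Y$ gives $|Y|\lesssim|r|$. The equation then gives $h^{-1}|EY|\lesssim|r|$. The neglected part of $J$ contributes $O(h^{1/2})(|Y|+h^{-1}|EY|)$ and can be absorbed.

The same argument applies to $Y^+-y_M$ in the last step. Its terms containing $E$ cancel for constant states. The additional data are therefore $Jy_M$ and boundedly many values of $h^{-1}E\nabla y$ and $z$.

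It remains to estimate the interior stages. The starting values affect boundedly many equations, by terms of size $O(|Y^-|+h^{-1}|EY^-|)$. We move these terms to the right-hand sides and may then assume zero starting values. We extend the right-hand sides by zero and continue the recursion beyond $M$.

*Step 2: commutators.* Insert the weight $e^{-2\sigma t_n}$ in all sums, where $1\le\sigma\le1/h$. A decreasing weight is a positive combination of indicator functions of sets $\{n\le\nu\}$. Hence Lemma 4.1 remains valid with a constant independent of $\sigma$. In the weighted norms, $\|Ev\|\le2\sigma^{-1}[v]$, and so $\|J_1v\|\lesssim\sigma^{-1/2}[v]$.

We have $P=\zeta\rho$ with $\rho=1$ or $\rho=2-\zeta$. Thus $P$ is invertible on our sequences. Conjugation with $\zeta$ only shifts the argument of $J$, and $\rho^{\pm1}$ are causal convolutions with exponentially decaying kernels. Since $J_0$ is Lipschitz, for each fixed integer $k$,

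$$\big\|\big(P^{k+1}(W+J_1)P^{-k}-WP\big)v\big\|\lesssim(h+\sigma^{-1/2})[v]. \tag{4.1}$$

*Step 3: the stages $x^k$.* The linearized equations (2.3) read

$$Lx^{k+1}-(W+J_1)x^k=r^k.$$

Multiply by $P^{k+1}$ and put $\xi^k=P^kx^k$. With $\Delta\xi^k=\xi^{k+1}-\xi^k$ we obtain

$$L\Delta\xi^k+B\xi^k=\hat r^k,\qquad0\le k<a,$$

where $\hat r^k$ is $P^{k+1}r^k$ plus a term of the form (4.1). Equation (2.2) says exactly that $\Delta^a\xi^0=0$. Taking differences in $k$ gives the triangular system

$$B\Delta^j\xi^0=\Delta^j\hat r^0-L\Delta^{j+1}\xi^0,\qquad j=a-1,\dots,0. \tag{4.2}$$

Lemma 4.1 yields $\sum_k[\xi^k]\lesssim\sum_k\|\hat r^k\|$. We fix $\sigma$ large and then take $h$ small, so that the terms (4.1) are absorbed. Now let $\nu\to\infty$. Since $P^{-1}$ is bounded on the whole line, the $x^k$ satisfy the required estimate.

*Step 4: the stages $y^j$ and $z$.* Let $b\ge1$. Put $w^j=y^{j+1}-y^j$ for $0\le j<b$, and $w^{-1}=w^b=0$. Equation (2.5) is the case $j=b$ of (2.4) with left-hand side $Lw^b=0$. Subtracting consecutive equations gives

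$$Lw^j-(W+J_1)w^{j-1}+\binom bj(-P)^{b-j}z=r^j,\qquad0\le j\le b.$$

Here $r^0$ includes $(W+J_1-L)x^0$, which is bounded by Step 3. Substitute $w^j=(-P)^{b-j}\eta^j$ and multiply by $(-P)^{j-b}$. Moving the terms (4.1) to the right-hand side, we find

$$L\eta^j+WP\eta^{j-1}+\binom bjz=\hat r^j.$$

For the generating polynomials $\eta(\theta)=\sum_{j<b}\eta^j\theta^j$ and $\hat r(\theta)=\sum_j\hat r^j\theta^j$, this becomes

$$\big(B+(1+\theta)WP\big)\eta(\theta)+(1+\theta)^bz=\hat r(\theta).$$

Expand in powers of $1+\theta$ and denote the coefficients by $\eta^{(i)}$ and $\hat r^{(i)}$, with $\eta^{(-1)}=0$. Then

$$B\eta^{(i)}=\hat r^{(i)}-WP\eta^{(i-1)}\quad(0\le i<b),\qquad z=\hat r^{(b)}-WP\eta^{(b-1)}. \tag{4.3}$$

This system is triangular too, and we conclude as in Step 3. For fixed $\sigma$, the weighted and unweighted norms are equivalent on $[0,1]$. □

*Remark 4.3* Step 1 also shows that the boundary equations, preconditioned with the matrix of the interior steps, are locally strongly monotone and Lipschitz. The relevant inner product is the tensor product of $\Sigma$ with that matrix. A sufficiently damped iteration therefore solves them to any fixed power of $h$ with $O(\log N)$ solves. The theorems below refer to their exact solutions.

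## 5 Convergence

### 5.1 State and gradient

The control $u^*$ need not be optimal in the first result.

**Theorem 5.1** *Assume* (A) *and* (B$_q$)*. For small $h$, the scheme with control $u^*$ has a locally unique solution, and*

$$\|y-x^*\|_h+|Y^+(1)-x^*(1)|_E\lesssim h^p.$$

*If $b\ge1$, then for all nodal controls $v$,*

$$\big|\Phi_h'(u^*)v-Q\big(\nabla_u\mathcal H(t,x^*,u^*,\psi^*)\cdot v\big)\big|\lesssim h^{p^*}\|v\|_h.$$

*Proof* Let $X^*=X[x^*]$ with $k=p$. Lemma 3.2 gives $\|\mathcal F(X^*,u^*)\|\lesssim h^p$. The derivative $\partial_X\mathcal F(X^*,u^*)$ differs from $\mathcal F_0$ by $O(h^p)$.

The only nonlinear terms of $\mathcal F$ are nodal values of $f$. Hence $\|\partial_u\mathcal F\|\lesssim1$ and $\|\mathcal F''\|\lesssim h^{-1/2}$ on a ball of radius $ch^{1/2}$ about $(X^*,u^*)$, where $c>0$ is a small constant. By Theorem 4.2, the map $X\mapsto X-\mathcal F_0^{-1}\mathcal F(X,u)$ is a contraction there. For $\|u-u^*\|_h\le c'h^{1/2}$, with a smaller constant $c'$, we obtain a solution $X(u)$ with

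$$|||X(u)-X^*|||\lesssim h^p+\|u-u^*\|_h,\qquad\|X'(u)\|\lesssim1,\qquad\|X''(u)\|\lesssim h^{-1/2}. \tag{5.1}$$

Together with (3.1) and Lemma 3.2, this proves the first assertion.

By Lemma 3.3 with $\psi=\psi^*$, we have $\Phi_h(u)=\mathcal L(X(u),u)+\text{const}$, where

$$\mathcal L(X,u)=C(Y^+(1))-E\psi^*(1)\cdot Y^+(1)+Q\big(\mathcal H(t,y,u,\tilde\psi)+E(\psi^*)'\cdot y\big)-\varrho(X).$$

The costate equations (1.3), together with (3.1) and (5.1), give

$$\|\partial_X\mathcal L(X(u),u)\|\lesssim h^{p^*}+\|u-u^*\|_h. \tag{5.2}$$

By the chain rule,

$$\Phi_h'(u)v=Q\big(\nabla_u\mathcal H(t,x^*,u^*,\psi^*)\cdot v\big)+O\big(h^{p^*}+\|u-u^*\|_h\big)\|v\|_h. \tag{5.3}$$

Taking $u=u^*$ completes the proof. □

### 5.2 Optimal controls

For $v\in L^2$, let $\xi$ solve $E\xi'=J\xi+Gv$ with $\xi(0)=0$, and put

$$\mathcal B(v)=\nabla^2C(x^*(1))[\xi(1)]^2+\int_0^1\nabla^2_{(x,u)}\mathcal H(t,x^*,u^*,\psi^*)[(\xi,v)]^2\,dt.$$

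We use the coercivity condition of [8].

**(C)** $\nabla_u\mathcal H=0$ along the solution, and $\mathcal B(v)\ge\kappa^{-1}\|v\|_{L^2}^2$ for all $v$.

Let $\mathcal U_H$ be the space of continuous piecewise polynomials of degree $p$ on a uniform mesh of width $H$.

**Theorem 5.2** *Assume* (A), (B$_q$) *and* (C)*, and let $b=a$. There are $h_0,\mu>0$, depending only on $\kappa$ and the method, with the following property. If $h\le h_0$ and $\mu h\le H\le h^{p/(p+1)}$, then $\Phi_h$ has a strict local minimizer $u_h$ in $\mathcal U_H$. This control and its discrete state satisfy*

$$\|u_h-u^*\|_{L^2}+\|y-x^*\|_h+|Y^+(1)-x^*(1)|_E\lesssim h^p.$$

In particular, $H\approx h^{p/(p+1)}$ is admissible for small $h$ and requires no knowledge of $\kappa$.

*Proof* The rule $Q$ has total weight one, and its weight on $[0,t]$ is $t+O(h)$. Hence

$$\Big|Q(w)-\int_0^1w\,dt\Big|\lesssim h\|w'\|_{L^1}. \tag{5.4}$$

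For large $\mu$, the norms $\|\cdot\|_h$ and $\|\cdot\|_{L^2}$ are therefore uniformly equivalent on $\mathcal U_H$.

Define $\mathcal B_h(v)$ like $\mathcal B(v)$, with the integral replaced by $Q$ and $\xi$ replaced by the numerical solution of $E\xi'=J\xi+Gv$. By Theorem 4.2, this quadratic form is uniformly bounded with respect to $\|\cdot\|_h$. We have

$$\Phi_h''(u)[v]^2=\mathcal L''[(X'v,v)]^2+\partial_X\mathcal L\;X''[v]^2.$$

Thus (5.1) and (5.2) imply

$$\Phi_h''(u)[v]^2=\mathcal B_h(v)+O\big(h^{-1/2}(h^p+\|u-u^*\|_h)\big)\|v\|_h^2. \tag{5.5}$$

We next compare $\mathcal B_h$ with $\mathcal B$. Let $v\in\mathcal U_H$ with $\|v\|_{L^2}=1$. Put

$$\epsilon=(h/H)^{1/3},\qquad\tau=h/\epsilon=\epsilon^2H,\qquad\tilde v=\min(1,t/\tau)\,v.$$

Inverse inequalities give

$$\|v-\tilde v\|_{L^2}+\|v-\tilde v\|_h\lesssim\epsilon,\qquad\|\tilde v'\|_{L^2}\lesssim\tau^{-1}.$$

For $E\xi'=J\xi+r$ with $\xi(0)=0$, testing with $\xi$ and Gronwall's lemma give

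$$\|\xi\|_{L^2}+\|E\xi'\|_{L^2}+|\xi(1)|_E\lesssim\|r\|_{L^2}.$$

In particular, $\mathcal B$ is uniformly bounded. Let $\tilde\xi$ be the solution belonging to $\tilde v$. Since $\tilde v(0)=0$, we have $\tilde\xi'(0)=0$. The same estimate applied to the differentiated equation yields

$$\|\tilde\xi'\|_{L^2}+\|E\tilde\xi''\|_{L^2}\lesssim\tau^{-1}.$$

By Lemma 3.2 with $k=1$ and Theorem 4.2, the numerical solution differs from $\tilde\xi$ by $O(h/\tau)=O(\epsilon)$. This holds in $\|\cdot\|_h$, and in $|\cdot|_E$ at $t=1$. With (5.4) we obtain $|\mathcal B_h(\tilde v)-\mathcal B(\tilde v)|\lesssim\epsilon$, and hence

$$|\mathcal B_h(v)-\mathcal B(v)|\lesssim\epsilon\le\mu^{-1/3}.$$

For large $\mu$, it follows that $\mathcal B_h(v)\ge(2\kappa)^{-1}\|v\|_{L^2}^2$ on $\mathcal U_H$.

Let $u_H\in\mathcal U_H$ interpolate $u^*$, so that $\|u_H-u^*\|_{L^\infty}\lesssim H^{p+1}\le h^p$. By (5.5), $\Phi_h$ is uniformly strongly convex on a ball in $\mathcal U_H$ with centre $u_H$ and radius $c''h^{1/2}$, for a small constant $c''$. By (5.3) and (C), its gradient at the centre is $O(h^p)$. Its minimizer over the ball thus lies within $O(h^p)$ of the centre, and is interior for small $h$. The state estimate follows from (5.1). □

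## 6 Order barriers

An error bound that is uniform in $E$ persists as $E\to0$ for fixed $h$. We therefore consider the limit of $\varepsilon x'=g(u-x)$ with $T=-1$, namely

$$0=g\,(u(t)-x(t)). \tag{6.1}$$

The number $g$ is the ratio of the Jacobian to $T$. Complex values represent real $2\times2$ systems.

By a *multistep W-method* with $s$ evaluations and $r$ stored values we mean any scheme whose steps on (6.1) have the form

$$F_{ni}=g\Big(u(t_n+c_ih)-(\mathbf Uv_n)_i-\sum_{j<i}\mathbf A_{ij}F_{nj}\Big),\quad1\le i\le s,\qquad v_{n+1}=\mathbf Vv_n+\mathbf BF_n. \tag{6.2}$$

Here $v_n\in\mathbb C^r$, and the output $y_n\approx x(t_n)$ is a linear combination of the entries of $v_n$ and $F_n$. All coefficients are independent of $g$ and $h$.

We allow *local boundary steps*. These are linear maps of $x_0$ or of the last stored values, and of a fixed number of values $u(ch)$ or $u(1-ch)$, respectively. They may have outputs of their own. Their coefficients may depend on $g$, but not on $h$.

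The W-methods of [12,16] with $\gamma\ne0$ have this form with $r=1$. The class also contains two-step W-methods, implicit–explicit BDF methods for the splitting $Tx+(f-Tx)$, stationary incomplete iteration with a fixed number of iterations, and the methods of Section 2.

We use the following terms for a given $g$.

* The method is *stable* if $\mathbf S(g)=\mathbf V-g\mathbf B(I+g\mathbf A)^{-1}\mathbf U$ has spectral radius below one.
* It has *state order* $p$ if, for polynomial $u$ and $x_0=u(0)$, the maximal error of its outputs is $O(h^p)$.
* It has *gradient order* $p^*\ge1$ if the following holds for every polynomial $\omega$. Discretize $\int\omega x\,dt$ with weight $h$ for each $y_n$ and fixed multiples of $h$ for the boundary outputs. Then the derivative with respect to each control value $u(\tau_i)$ is $w_i\omega(\tau_i)+O(h^{p^*+1})$, with weights $w_i$ independent of $g$.

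For weights of size $h$, the last condition says that the discrete gradient converges in the maximum norm to the true gradient $\omega$. Gradient order $p^*=0$ imposes no condition.

**Theorem 6.1** *Let a multistep W-method with local boundary steps be stable, with state order $p\ge1$ and gradient order $p^*$, for every $g$ in a set $\Omega$. Put $k=p+p^*$ if $p\ge2$, and $k=1$ otherwise.*

1. *If $\Omega$ is infinite, then $k\le r$. In particular, one-step W-methods have state order at most one.*
2. *If $\Omega$ contains an interval $(0,g_0)$, then $k\le2s$.*
3. *If $\Omega$ contains a sector $\{0<|g|<g_0,\ |\arg g|<\vartheta\}$ with $\vartheta>0$, then $k\le s$.*

*Proof* We show that $\mathbf V$ has the eigenvalue one with multiplicity at least $k$. A root locus argument then examines how this eigenvalue splits for small $g$.

*Step 1: transfer functions.* Write $\hat y(\theta)=\sum_ny_ne^{-n\theta}$. Group the abscissae modulo one, with representatives $c\in[0,1)$. Let $R_c(\theta,g)$ be the transfer function of (6.2) from the sequence $u(t_n+ch)$ to $y_n$. Set

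$$R=\sum_ce^{c\theta}R_c,\qquad\chi(\theta,g)=\det(e^\theta I-\mathbf S(g))=\det\begin{pmatrix}e^\theta I-\mathbf V&-\mathbf B\\ g\mathbf U&I+g\mathbf A\end{pmatrix}.$$

The function $\chi$ is a polynomial of degree at most $s$ in $g$. By Cramer's rule, $\chi R$ is entire in $\theta$ and polynomial in $g$. Also $R(\theta,0)=0$. For $g\in\Omega$, all $R_c$ are analytic at $\theta=0$.

Take $u=t^j$ with $j<p$. The error in the starting step, or at a fixed index $n$, is $h^j$ times a number independent of $h$. Since it is $O(h^p)$, it vanishes. Transients decay, so $\partial_\theta^j(Re^{n\theta})|_{\theta=0}=n^j$. Therefore

$$R(\theta,g)=1+O(\theta^p),\qquad g\in\Omega. \tag{6.3}$$

*Step 2: the gradient.* Fix $g_1\in\Omega$. We claim that

$$R(\theta,g)-R(\theta,g_1)=O(\theta^k),\qquad g\in\Omega. \tag{6.4}$$

In view of (6.3), only the case $p\ge2$, $p^*\ge1$ needs proof.

Take $x_0=0$ and a finitely supported pattern of control values that is independent of $h$. Suppose that the outputs of the starting step agree for $g$ and $g_1$. Let $\delta_n$ be the difference of the later outputs, which decays exponentially. The gradient condition with $\omega=t^j$ gives

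$$h^{j+1}\sum_nn^j\delta_n=O(h^{p^*+1}).$$

The moments with $j<p^*$ must vanish, so $\hat\delta=O(\theta^{p^*})$.

Applied to a single interior pulse, this shows that $\tilde R_c:=R_c(\cdot,g)-R_c(\cdot,g_1)$ is $O(\theta^{p^*})$.

Next take $u=(t/h)^{p-1}$ for $t\le\nu h$ and $u=0$ afterwards, with $\nu$ large and fixed. Since $p\ge2$, we have $u(0)=x_0=0$. The untruncated polynomial is reproduced exactly for both $g$ and $g_1$. Thus the starting outputs agree, and by linearity, for $\operatorname{Re}\theta>0$,

$$-\hat\delta=\sum_c\tilde R_c\sum_{n+c>\nu}(n+c)^{p-1}e^{-n\theta}=\sum_c\tilde R_c\,e^{c\theta}\big((p-1)!\,\theta^{-p}+O(1)\big).$$

Both $\hat\delta$ and the $\tilde R_c$ are $O(\theta^{p^*})$. This proves (6.4).

*Step 3: the multiple root.* The function

$$\chi(\theta,g)\big(R(\theta,g)-R(\theta,g_1)\big)$$

is analytic at $\theta=0$ and polynomial in $g$. It is divisible by $\theta^k$ for infinitely many $g$, hence for all $g$. Put $g=0$ and use $R(0,g_1)=1$. It follows that $\det(e^\theta I-\mathbf V)$ has a zero of some order $k'\ge k$ at $\theta=0$. This proves assertion 1.

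*Step 4: splitting.* By the Weierstrass preparation theorem, near $(0,0)$ the function $\chi$ is a nonvanishing factor times $\prod_{i=1}^{k'}(\theta-\theta_i(g))$. Stability implies $\chi(0,\cdot)\not\equiv0$. The roots thus have Puiseux expansions $\theta_i\sim\alpha_ig^{\nu_i}$ with $\alpha_i\ne0$ and rational $\nu_i>0$. Since $\chi(0,\cdot)$ has degree at most $s$,

$$\nu_1+\dots+\nu_{k'}\le s. \tag{6.5}$$

Let $l$ be the denominator of $\nu_i$ in lowest terms. Continuation around $g=0$ produces roots whose leading coefficients are $\alpha_i$ times all $l$th roots of unity. If $l\ge3$, one of these roots has positive real part for small $g>0$, which contradicts stability. Hence $\nu_i\ge\frac12$, and (6.5) gives assertion 2.

If $l=2$, both $\alpha_ig^{\nu_i}$ and $-\alpha_ig^{\nu_i}$ occur as leading terms. Stability along a ray forces them to be purely imaginary on that ray. This cannot hold for all rays of a sector. Under the hypothesis of assertion 3, all $\nu_i$ are therefore positive integers, and (6.5) gives $k\le s$. □

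The bounds on the state order also hold if the error is measured in $L^2$. If $R-1$ has a zero of exact order $j<p$, the error for $u=t^j$ tends to a nonzero multiple of $h^j$ throughout the interior.

**Theorem 6.2** *On (6.1), the method of Section 2 is stable and has state order $qa$ and gradient order $qb$. This holds for $|1-g|<1$ if $q=1$, and for $0<g\le1$ if $q=2$. Hence the bounds $s$ and $2s$ in Theorem 6.1 are attained for every $s$.*

*Proof* Here $E=0$, $L=1$ and $B=1-(1-g)P(\zeta)$. For $q=1$, this polynomial has no zero in $|\zeta|\le1$. For $q=2$ and $g<1$, its zeros satisfy $(1-\zeta)^2=-g/(1-g)$, so $|\zeta|>1$. For $g=1$ it has no zeros.

The commutators in (4.1) vanish. By (4.2) and (4.3), the solution operators of the interior recursion are convolutions with exponentially decaying kernels. Arbitrary stored values act as finitely supported right-hand sides, so the method is stable. The boundary steps are uniquely solvable because their weights are positive. The whole scheme is thus uniformly stable in $\ell^\infty$ and in $\ell^1$.

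The residuals in Lemma 3.2 are $O(h^p)$ pointwise for smooth $u$, which gives the state order.

For $b\ge1$, a unit pulse in one control value gives $Q(|y|)+h\sum_n|z_n|=O(h)$. The computation leading to (3.5), with $E=0$ and $\psi=\omega/g$, then yields $Q(\omega y)=Q(\omega u)+O(h^{p^*+1})$. This is the gradient order. □

## 7 Illustrations

### 7.1 Order four with two solves

For $q=2$, $a=2$ and $b=0$, the predictor is

$$x^0_n=4x^1_{n-1}-2x^1_{n-2}-4x^2_{n-2}+4x^2_{n-3}-x^2_{n-4}.$$

On (6.1) its error satisfies

$$\big(1-(1-g)(2\zeta-\zeta^2)\big)^2(x^0-u)=-\nabla^4u.$$

This recursion is stable for every $g\in(0,1]$. The leading error is $-(h/\sqrt g)^4u^{(4)}$, so a poor matrix $T$ increases the error constant but leaves the order unchanged.

For comparison, perform $s$ iterations (2.3) and extrapolate with order four from the last iterates. The characteristic equation is then $(1-\zeta)^4=1-(1-g)^{-s}$. Its roots lie outside the closed unit disc exactly when $(1-g)^s<1/5$. For $g=0.01$, this requires $s\ge161$.

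### 7.2 Boundary control of a quasilinear heat equation

Let $k$ be a smooth positive conductivity, and consider

$$w_t=(k(w)w_\xi)_\xi\quad(0<\xi<1),\qquad w_\xi(0,t)=0,\qquad\big(k(w)w_\xi+w+w^4\big)(1,t)=u(t).$$

For $k=1$, this is the state equation in [12, Sect. 6.4]. Use conforming finite elements, and let $-T$ be the matrix of the form

$$\sigma\Big(\int_0^1v_\xi\varphi_\xi\,d\xi+v(1)\varphi(1)\Big).$$

The two parts of the Jacobian correspond to

$$J_0:\ -\int_0^1k(w)v_\xi\varphi_\xi\,d\xi-\big(1+4w(1)^3\big)v(1)\varphi(1),\qquad J_1:\ -\int_0^1k'(w)w_\xi\,v\,\varphi_\xi\,d\xi.$$

Suppose that $w\ge0$ and that $w$, $w_\xi$ and $w_t$ are uniformly bounded. Then (B$_2$) holds for every $\sigma$ that bounds $k(w)$ and $1+4w^3$ from above. Since $H^1(0,1)$ embeds in $L^\infty$, the derivative bounds on $f$ in (A) are independent of the spatial mesh. Terminal tracking in $L^2$ satisfies the condition on $C$.

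Time regularity and coercivity remain assumptions on the particular problem. The active control bounds in the example of [12] are not covered.

## 8 Summary and main conclusions

We have determined the stiff order available to W-methods whose matrix is fixed and only dominates the Jacobian. On the limit problem (6.1), stable one-step methods cannot exceed order one. For multistep methods with local boundary steps that are stable for all large overestimation factors, order $p\ge2$ for both state and gradient requires exactly $2p$ evaluations per step for sectorial spectra. For real spectra and even $p$, it requires exactly $p$ evaluations.

The methods that attain these bounds use one matrix for all interior steps, for the adjoint recursion and for every iteration of the optimizer. Under (A), (B$_q$) and (C), and with a coarser control mesh, they approximate optimal controls to arbitrarily high order, uniformly in stiffness and dimension.

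The convergence theory requires solutions that are smooth in time and unconstrained controls. Its constants depend on the quality of $T$. We have not optimized these constants or tested the methods numerically.
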